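# Pilot samples for gamma-funnels: how much of the data must a random search see?

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This paper determines how many observations a Monte Carlo search must be shown before it can be relied upon to come near an unknown distribution. Let $x_1,x_2,\dots$ be i.i.d. points of $R^d$ with law $\theta_0$. Regard laws as elements of the Banach space of bounded functions of a half-space, with the supremum norm. Fix $c,\gamma>0$. A search produces candidates $Y_{n1},\dots,Y_{n\lambda_n}$ in this space, and we ask that, for every $\theta_0$,

$$\lim_{n\to\infty}P\{|Y_{ni}-\theta_0|\le cn^{-\gamma}\text{ for some }i\le\lambda_n\}=1.\tag{1.1}$$

The integers $\lambda_n$ are fixed in advance, but may grow as fast as we please.

Millar (1988) called these shrinking neighborhoods of $\theta_0$ a $\gamma$-funnel. He showed that an i.i.d. search of an infinite dimensional Banach space, chosen without regard to the data, always misses the funnels at some points. As a remedy he pointed to bootstrap searches, which use the whole sample. Suppose instead that the search sees only a pilot sample $x_1,\dots,x_{m_n}$. How large must $m_n$ be?

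We show that there is a sharp threshold. If $m_n\sim\kappa\,n^\gamma\log n$, the critical value of $\kappa$ is

$$\frac{d\,\gamma}{2c}.\tag{1.2}$$

Above this value some search satisfies (1.1). Below it, every search has a $\theta_0$ for which the limit in (1.1) is $0$, however large the $\lambda_n$ are.

Theorem 1 is an almost sure version of this statement. It covers every identifiable class of sets described by polynomial inequalities, with $d$ replaced by the number of parameters of the class. Theorem 2 treats Millar's own example, the elliptically symmetric laws. There the critical value is $\gamma/(4c)$ in every dimension $d\ge2$, and the candidates can themselves be taken elliptically symmetric. These results concern information rather than computing time: the $\lambda_n$ we use are enormous.

Section 2 gives the definitions, a statistical consequence, and the earlier work. The theorems are stated and proved in sections 3 and 4.

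## 2. Pilot searches and some statistical consequences

A set is *semialgebraic*, of complexity at most $b$, if it is a Boolean combination of at most $b$ polynomial inequalities of degree at most $b$. A family $\mathbf C=\{C_t:t\in T\}$ of subsets of $R^d$ is a *$k$-parameter class* if $T$ is a semialgebraic set of dimension $k\ge1$ and $\{(x,t):x\in C_t\}$ is semialgebraic. It is *identifiable* if $C_t\triangle C_{t'}$ has positive Lebesgue measure whenever $t\ne t'$. Let $B=L_\infty(\mathbf C)$ be the bounded functions on $T$, with supremum norm $|\cdot|$, and identify a probability $\theta$ with $t\mapsto\theta(C_t)$.

**Example 2.1.** The closed half-spaces form an identifiable class with $k=d$. So do the lower orthants, which give the Kolmogorov–Smirnov distance. For balls, $k=d+1$; for boxes with sides parallel to the axes, $k=2d$; for ellipsoids, $k=d(d+3)/2$.

A *pilot search* with sizes $m_n$ consists of nonrandom integers $\lambda_n$ and $B$-valued candidates $Y_{ni}$, $i\le\lambda_n$. The candidates are functions of $x_1,\dots,x_{m_n}$ and of a randomizer $U$, which is independent of the data and has a fixed law. We require only that $|Y_{ni}-\theta|$ be universally measurable for each probability $\theta$. Put

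$$\Delta_n=\min_{i\le\lambda_n}|Y_{ni}-\theta_0|,\qquad \varepsilon_n=\frac{\log m_n}{m_n}.$$

If $m_n\sim\kappa n^\gamma\log n$, then $\varepsilon_n\sim(\gamma/\kappa)n^{-\gamma}$. Thus (1.2) follows once the best rate for $\Delta_n$ is shown to be $(d/2)\varepsilon_n$.

The searches constructed below are finite lists. They can be turned into i.i.d. searches given the pilot sample, since $n\lambda_n^2$ uniform draws from a list of length $\lambda_n$ exhaust it with probability at least $1-e^{-n}$.

Funnels arise when a goodness of fit statistic is computed by search. Let $\Theta$ be a nonempty set of probabilities and $\hat P_n$ the empirical measure of $x_1,\dots,x_n$. One replaces

$$\inf_{\theta\in\Theta}n^{1/2}|\hat P_n-\theta|\tag{2.1}$$

by

$$\min_{i\le\lambda_n}n^{1/2}|\hat P_n-Y_{ni}|.\tag{2.2}$$

**Example 2.2.** Let $d\ge2$, and let $\mathbf C$ be the closed half-spaces. The *elliptical model* consists of the laws of $a+RAV$. Here $a\in R^d$, $A$ is a nonsingular matrix, $V$ is uniform on the unit sphere, and $R\ge0$ is independent of $V$, with arbitrary law.

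**Corollary 2.1.** *Let $\mathbf C$ be a $k$-parameter class.*

*(a) Suppose $m_n/(n^{1/2}\log n)\to\infty$. For any $\Theta$, one can choose from $x_1,\dots,x_{m_n}$ alone a list of members of $\Theta$, of nonrandom length, such that (2.2) minus (2.1) tends to $0$ in outer probability. This holds for every $\theta_0$, in $\Theta$ or not.*

*(b) Suppose $m_n=o(n^{1/2}\log n)$. Let $\Theta$ be the set of all probabilities, with $\mathbf C$ identifiable, or let $\Theta$ and $\mathbf C$ be as in Example 2.2. Every pilot search has a $\theta_0\in\Theta$ under which (2.2) tends to infinity in probability, although (2.1) is bounded in probability.*

Part (a) is proved in section 3. For (b), we may enlarge $m_n$ so that $m_n\ge n^{1/4}$. The lower bounds in Theorems 1 and 2 then give $n^{1/2}\Delta_n\to\infty$, while $n^{1/2}|\hat P_n-\theta_0|$ is bounded in probability.

Searches based on the whole sample are studied by Beran and Millar (1987) and by Dümbgen, Schuhmacher and Samworth (2011). The work closest to ours comes from differential privacy, where a public sample plays the part of the pilot sample. Ben-David et al. (2023) relate that setting to the construction of finite lists of candidate distributions.

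For estimation to accuracy $\alpha$ over a fixed Vapnik–Červonenkis (VC) class, Bassily et al. (2020) show that $O(\alpha^{-1}\log\alpha^{-1})$ public observations suffice. Their lower bound, for classes such as the half-lines, is of order $\alpha^{-1}$. Their method, from Alon, Bassily and Moran (2019), groups together the sets that pick out the same sample points. Hopkins et al. (2024) remove the logarithm in the related classification problem, by approximating one set at a time rather than all sets at once.

In our problem the logarithm is needed, even along the sample sequence from a single $\theta_0$, and we find its coefficient. A direct analysis of the grouping just described takes a union bound over pairs of sets, and loses a factor of two. We recover that factor by first dividing up the parameter set with the polynomial partitioning theorem of Guth (2015).

## 3. The threshold for an arbitrary distribution

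Throughout, $m_n\ge2$ and $\liminf(\log m_n)/(\log n)>0$.

**Theorem 1.** *Let $\mathbf C$ be a $k$-parameter class.*

*(a) There is a pilot search such that, for every probability $\theta_0$ on $R^d$,*
$$\limsup_n\Delta_n/\varepsilon_n\le k/2\quad\text{a.s.}$$

*(b) If $\mathbf C$ is identifiable, then for every pilot search there is an absolutely continuous $\theta_0$ such that*
$$\liminf_n\Delta_n/\varepsilon_n\ge k/2\quad\text{a.s.}$$

**Proof.** We use freely the basic facts about semialgebraic sets: elimination of quantifiers, cell decomposition, stratification, semialgebraic choice, and the VC property of semialgebraic families. See Bochnak, Coste and Roy (1998) and van den Dries (1998).

Say that $x$ *cuts* a set $W\subset T$ if $x\in C_t\triangle C_{t'}$ for some $t,t'\in W$, and write $\operatorname{cut}W$ for the set of such $x$. The following three lemmas are proved at the end of the section.

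**Lemma 3.1.** *Let $\mathbf G$ be a semialgebraic family of subsets of a Borel set $G$, having at most $(N+1)^v$ traces on any $N$ points, where $v$ is a positive integer. Let $M>m$ be integers and $u>0$. The probability that some member of $\mathbf G$ with $\theta_0$-measure at least $u$ contains none of $x_1,\dots,x_m$ is at most*
$$2\,(M\theta_0(G)+v)^v\exp\{1-um(1-m/M)\}.$$

**Lemma 3.2.** *For each $\eta>0$ there is a $K$ with the following property. Given $N\ge2$ points of $R^d$, one can partition $T$ into at most $KN^{k+\eta}$ parts. Each part has the form $W_1\cap\dots\cap W_s$, where $s\le K\log N$, each $W_i\subset T$ has complexity at most $K$, and none of the $N$ points cuts all of $W_1,\dots,W_s$.*

A *ladder* of rank $k$ and height $\beta>0$ is an array of probabilities $Q_{i,l}$, $1\le i\le k$, $l\ge1$, with the following property. For each $\beta'<\beta$ there is an $l_0$ such that, whenever $l_0\le l_i<l_i'$ for all $i$, some $C\in\mathbf C$ satisfies

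$$Q_{i,l_i}(C)-Q_{i,l_i'}(C)\ge\beta',\qquad 1\le i\le k.\tag{3.1}$$

**Lemma 3.3.** *An identifiable $k$-parameter class has a ladder of rank $k$ and height $1$, consisting of uniform distributions on balls.*

*Step 1: a coarse partition.* Fix $0<\eta\le1/2$, let $m$ be large, and put $N=\lceil m/\log m\rceil$. Apply Lemma 3.2 to $x_1,\dots,x_N$. Its conclusion is a first order condition on the points and on the coefficients of the polynomials involved. So the partition can be chosen to depend semialgebraically on the points.

The sets $\operatorname{cut}W$, with $W$ of complexity at most $K$, form a VC class. Hence the intersections of at most $K\log N$ of them satisfy the trace condition of Lemma 3.1 with $v=O(\log N)$. Apply that lemma to $x_1,\dots,x_N$, with $G=R^d$, $M=2N$ and $u=(\log N)^3/N$. The bound it gives is
$$\exp\{O(\log^2N)-\tfrac12\log^3N\}\le 1/m.$$

If $S=\bigcap W_i$ is a part, then $\operatorname{cut}S\subset\bigcap\operatorname{cut}W_i$, and the latter set contains none of $x_1,\dots,x_N$. Thus, with probability at least $1-1/m$,

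$$\theta_0(\operatorname{cut}S)\le(\log m)^4/m\quad\text{for every part }S.\tag{3.2}$$

*Step 2: refinement by the remaining observations.* Divide each part $S$ into cells, placing $t$ and $t'$ together when $C_t$ and $C_{t'}$ contain the same points among $x_{N+1},\dots,x_m$.

Condition on $x_1,\dots,x_N$, and suppose (3.2) holds. Apply Lemma 3.1 to the remaining $m'=m-N$ points, with
$$\mathbf G=\{C_t\triangle C_{t'}:t,t'\in S\},\quad G=\operatorname{cut}S,\quad M=m'\lceil\log m\rceil,\quad u=(k+3\eta)\frac{\log m}{m}.$$
Now $v$ is a constant, $M\theta_0(G)=O(\log^5m)$, and $um'(1-m'/M)=(k+3\eta)\log m-O(1)$. The bound is therefore $m^{-k-3\eta}(\log m)^{O(1)}$. Thanks to (3.2), the number of pairs $(t,t')$ has cost only a power of $\log m$.

Sum over the at most $Km^{k+\eta}$ parts. For all $m\ge m_0(\eta)$ and all $\theta_0$, we obtain

$$P\Big\{\theta_0(C_t\triangle C_{t'})\ge(k+3\eta)\frac{\log m}{m}\text{ for some }t,t'\text{ in one cell}\Big\}\le m^{-\eta}.\tag{3.3}$$

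*Step 3: the search.* Let $\Pi_m$ be the common refinement of the partitions of Step 2, over all sample sizes up to $m$ and all $\eta\in\{1/2,1/3,\dots,1/m\}$. (Omit sample sizes too small for the construction.) It has at most $K_m$ cells, with $K_m$ nonrandom. Put
$$\omega_m=\sup\{\theta_0(C_t\triangle C_{t'}):t,t'\text{ in one cell of }\Pi_m\}.$$

The sequence $\omega_m$ is nonincreasing. The bounds (3.3) are summable along $m=\lfloor e^{\sqrt s}\rfloor$, $s=1,2,\dots$, and successive terms of this subsequence have ratio tending to $1$. By the Borel–Cantelli lemma,

$$\limsup_m\frac{m}{\log m}\,\omega_m\le k\quad\text{a.s.}\tag{3.4}$$

With $m=m_n$, list all functions on $T$ that are constant on the cells of $\Pi_m$ and take values in $\{0,1/m,\dots,1\}$. Allowing repetitions, there are $\lambda_n=(m+1)^{K_m}$ of them. Each is jointly Borel in the data and $t$, so its distance from any probability is universally measurable.

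On each cell, $\theta_0(C_t)$ ranges over an interval of length at most $\omega_m$. Rounding the midpoints of these intervals gives a listed function within $\omega_m/2+1/m$ of $\theta_0$. This proves (a).

*Step 4: hiding mass on a ladder.* We prove the following statement, which with Lemma 3.3 gives (b).

> (3.5) If there is a ladder of rank $k$ and height $\beta$, then every pilot search has a $\theta_0$, a countable mixture of the $Q_{i,l}$, for which $\liminf\Delta_n/\varepsilon_n\ge k\beta/2$ a.s.

As is usual for lower bounds at a single distribution (cf. Antos and Lugosi, 1998), we choose $\theta_0$ at random. Take $w_j$ proportional to $1/(j\log^2(j+1))$, with $k\sum_jw_j=1$. For each $j$, only finitely many $n$ have $\varepsilon_n\ge w_j$. Choose a positive integer $L_j$ that is at least $n^2\lambda_n$ for all these $n$. Let the labels $\ell_{ij}$ be independent and uniform on $\{j+1,\dots,j+L_j\}$, and set
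$$\theta_0=\sum_{i\le k}\sum_{j\ge1}w_jQ_{i,\ell_{ij}}.$$
Generate each observation by drawing a tag $(i,j)$ with probability $w_j$, independently of the labels, and then sampling from $Q_{i,\ell_{ij}}$.

Fix $0<\eta<1/2$ and $0<\beta'<\beta$, and let
$$J_n=\{j:(1-2\eta)\varepsilon_n\le w_j\le(1-\eta)\varepsilon_n\}.$$
The number of $j$ with $w_j\ge u$ is asymptotic to a constant times $1/(u\log^2u)$ as $u\to0$. Hence $|J_n|=m_n^{1-o(1)}$ and $\min J_n\to\infty$.

A tag $(i,j)$ with $j\in J_n$ is absent from the pilot sample with probability $(1-w_j)^{m_n}\ge m_n^{-1+\eta-o(1)}$. Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983), so the chance that several tags are all present is at most the product of their separate chances. Thus, for a given $i$, all the tags $(i,j)$, $j\in J_n$, are present with probability at most $\exp\{-m_n^{\eta-o(1)}\}$. This is summable in $n$.

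Outside these exceptional events, let $j_i$ be the least $j\in J_n$ for which $(i,j)$ is absent. Condition on the pilot sample, its tags, $U$, and all labels except $\mathbf l=(\ell_{1j_1},\dots,\ell_{kj_k})$. The candidates are now fixed. The vector $\mathbf l$ is still uniform on a box of lattice points, each side of which has at least $n^2\lambda_n$ points.

For large $n$, (3.1) shows that two values of $\mathbf l$ that are strictly ordered in every coordinate give measures $\theta_0$ at distance at least
$$\delta_n=k\beta'(1-2\eta)\varepsilon_n.$$
No candidate is at distance less than $\delta_n/2$ from both. So the values of $\mathbf l$ for which a given candidate comes this close meet each line parallel to $(1,\dots,1)$ at most once.

Every such line through a point of the box contains a point of one of its $k$ lower faces. These values therefore make up a fraction at most $k/(n^2\lambda_n)$ of the box. Summing over candidates, the conditional probability that $\Delta_n<\delta_n/2$ is at most $k/n^2$.

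Apply the Borel–Cantelli lemma, and let $\eta\downarrow0$ and $\beta'\uparrow\beta$ along sequences. This gives $\liminf\Delta_n/\varepsilon_n\ge k\beta/2$ a.s. under the joint law of labels, data and $U$. There is no difficulty about joint measurability, since $\theta_0$ is a norm continuous function of the labels. By Fubini's theorem the conclusion holds for almost every fixed choice of labels. This proves (3.5) and the theorem. ∎

**Proof of Corollary 2.1(a).** Let $m=m_n$. Call two members of $\Theta$ equivalent if, on every cell of $\Pi_m$, their suprema agree and their infima agree after rounding down to multiples of $1/m$. List one member of each class; there are at most $(m+1)^{2K_m}$ classes.

Suppose $f\in B$ has oscillation at most $\omega$ on each cell, and $\theta,\theta'$ are equivalent. On any cell,
$$\theta'-f\le\sup\theta+1/m-\inf f\le|f-\theta|+\omega+1/m,$$
and similarly for $f-\theta'$. Hence

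$$|f-\theta'|\le|f-\theta|+\omega+1/m.\tag{3.6}$$

Take $f=\hat P_n$. The empirical process on $\mathbf C$ is asymptotically equicontinuous for the pseudometric $\theta_0(C\triangle C')$ (Dudley, 1978). So we may take $\omega=\omega_m+o_P(n^{-1/2})$, which is $o_P(n^{-1/2})$ by (3.4). ∎

**Proof of Lemma 3.1.** We use the long second sample of Komlós, Pach and Woeginger (1992), keeping track of how many points fall in $G$. Let $E$ be the event in question, and put $s=\lfloor(M-m)u\rfloor$. Let $E'$ be the event that some member of $\mathbf G$ contains none of $x_1,\dots,x_m$ but at least $s$ of $x_1,\dots,x_M$. A binomial variable is at least the integer part of its mean with probability at least $1/2$. Hence $P(E)\le2P(E')$.

Permute the $M$ points at random. If $N$ of them lie in $G$, there are at most $(N+1)^v$ traces. A trace with at least $s$ points avoids the first $m$ positions with probability at most
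$$(1-s/M)^m\le\exp\{1-um(1-m/M)\}.$$
Finally,
$$(N+1)^v\le(N+1)\cdots(N+v)=\sum_{j=0}^v\binom vj\frac{v!}{j!}\,N(N-1)\cdots(N-j+1),$$
and the expectation of the right side is at most $(M\theta_0(G)+v)^v$. ∎

**Proof of Lemma 3.2.** The recursion is of the kind used for point enclosure queries by Agarwal, Aronov, Ezra and Zahl (2021). We need the following case of Theorem 0.3 of Guth (2015).

> Let $\Gamma$ be a finite set of $(j-1)$-dimensional varieties in $R^j$, each defined by one polynomial of degree at most $e$. For every $D\ge1$ there is a nonzero polynomial $g$ of degree at most $D$ such that each component of $\{g\ne0\}$ meets at most $K(e,j)|\Gamma|/D$ members of $\Gamma$.

We first establish a single splitting step.

> (3.7) Given $j\ge1$ and $b$, there are $r\ge2$ and $b'$ with the following property. Let $W\subset T$ have dimension at most $j$ and complexity at most $b$, and let a finite list of points of $R^d$ be given. Then $W$ splits into a set $W^0$ of dimension less than $j$ and at most $r^{j+\eta}$ further sets, all of complexity at most $b'$. Each of the further sets is cut by at most a fraction $1/r$ of the list.

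Below, $K_1,K_2,K_3$ depend only on $j$, $b$ and $\mathbf C$. Decompose $W$ into at most $K_1$ cylindrical cells of bounded complexity, and put those of dimension less than $j$ into $W^0$. Each remaining cell $\sigma$ is mapped one-to-one onto an open subset of $R^j$ by a coordinate projection $\pi$.

For a point $x$ of the list, the set $I_x=\pi\{t\in\sigma:x\in C_t\}$ has bounded complexity. Its boundary therefore lies in the zero set of a nonzero polynomial $f_x$ of bounded degree. After multiplying by suitable affine factors, we may assume that these zero sets are $(j-1)$-dimensional and are distinct for distinct entries of the list. Apply Guth's theorem to them.

By the Milnor–Thom bound, $\{g\ne0\}$ has at most $K_2D^j$ components $O$, and their complexity is bounded in terms of $D$ and $j$. A component that misses $\{f_x=0\}$ lies inside $I_x$ or outside it. So $\sigma\cap\pi^{-1}O$ is cut by at most a fraction $K_3/D$ of the list.

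Add the sets $\sigma\cap\pi^{-1}\{g=0\}$ to $W^0$, and put $r=D/K_3$. For $D$ large enough, $r\ge2$ and $K_1K_2D^j\le r^{j+\eta}$. This proves (3.7).

Now we prove the following by induction on $j$. For each $b$ there is a $K$ such that, for any $W\subset T$ of dimension at most $j$ and complexity at most $b$, any real $N\ge1$, and any list of at most $N$ points, the conclusion of the lemma holds for $W$. The bounds are $KN^{j+\eta}$ parts and $s\le K(1+\log N)$. For $j=0$, split $W$ into singletons.

For $j\ge1$, build a tree of depth $h=\lfloor\log_rN\rfloor+1$. Each node carries a region and a list; the root carries $W$ and the given list. At a node of level $l<h$, apply (3.7) to the node's list and to the *original* set $W$, so that the complexity does not grow.

Each resulting set $W'$ other than $W^0$ gives a child. Its region is the parent's region intersected with $W'$, and its list consists of the points of the parent's list that cut $W'$. To $W^0$, apply the induction hypothesis with the node's list, and intersect the resulting parts with the node's region.

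There are at most $r^{l(j+\eta)}$ nodes of level $l$, each with at most $N/r^l$ points. The lists at level $h$ are thus empty, and we take the regions at that level as the remaining parts. A point that cuts every set along the path to a node belongs to that node's list. So all the parts have the required form. If $K'$ is the constant from the induction hypothesis, their number is at most
$$r^{h(j+\eta)}+\sum_{l<h}r^{l(j+\eta)}K'(N/r^l)^{j-1+\eta}\le(r^{j+\eta}+2K')N^{j+\eta}.$$
Taking $W=T$ finishes the proof. ∎

**Proof of Lemma 3.3.** By passing to a cell and reparametrizing, assume that $T$ is open in $R^k$. Stratify $R^d\times T$ into finitely many smooth semialgebraic manifolds, compatibly with the set $C^*=\{(x,t):x\in C_t\}$, so that the frontier of each stratum is a union of strata of lower dimension. By the semialgebraic Sard theorem, we may shrink $T$ so that every stratum projects submersively to $T$.

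Let $\Sigma$ be the union of the strata of positive codimension. Near a point of a stratum of codimension one, $\Sigma=\{\phi=0\}$ for a smooth $\phi$ with $\nabla_x\phi\ne0$, and the indicator of $C^*$ is constant on each side. Call the point *active* if the two constants differ. In that case choose the sign of $\phi$ so that $C^*$ lies on the positive side.

Let $E(t)\subset R^k$ be the span of the vectors $\nabla_t\phi(x,t)$ over all $x$ for which $(x,t)$ is active. Let $t_0$ maximize $\dim E(t)$. We claim that this dimension is $k$.

Suppose not. By the implicit function theorem, active points that supply a basis of $E(t_0)$ can be continued smoothly in $t$. By maximality they supply a basis of $E(t)$ for $t$ near $t_0$. So there is a smooth nonvanishing vector field orthogonal to $E(t)$ near $t_0$. Let $t(s)$ be an integral curve of it, with $t(s_0)\ne t(0)$.

The map $(x,s)\mapsto(x,t(s))$ is transverse to every stratum. By the transversality theorem, so is the path $s\mapsto(x,t(s))$, $0\le s\le s_0$, for almost every $x$. Such a path misses the strata of codimension two or more. It also misses the active points, where it would be tangent to $\Sigma$. For almost every $x$ its endpoints lie outside $\Sigma$, and then the indicator of $C^*$ has the same value at both. Thus $C_{t(0)}\triangle C_{t(s_0)}$ is Lebesgue null, contrary to identifiability.

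Hence there are active points $(z_i,t_0)$, $1\le i\le k$, with defining functions $\phi_i$ whose $t$-gradients there are linearly independent. Normalize so that $e_i=\nabla_x\phi_i(z_i,t_0)$ is a unit vector. By the implicit function theorem, for all small $s_1,\dots,s_k$ there is a $t$ near $t_0$ with
$$\phi_i(z_i+s_ie_i,\,t)=0,\qquad 1\le i\le k.$$
Near $(z_i,t_0)$ we have $e_i\cdot\nabla_x\phi_i\ge3/4$ and $|\nabla_x\phi_i|\le3/2$. So, for small $s$, the value $\phi_i(x,t)$ has the sign of $s-s_i$ whenever $|x-z_i-se_i|<|s-s_i|/2$.

Fix a small $\delta>0$. Let $Q_{i,l}$ be uniform on the ball with centre $z_i+\delta4^{-l}e_i$ and radius $\delta4^{-l}/5$. Given $l_1,\dots,l_k$, take $s_i=\delta4^{-l_i}/2$. The corresponding $C_t$ has $Q_{i,l_i}(C_t)=1$, and $Q_{i,l}(C_t)=0$ for all $l>l_i$. ∎

## 4. The threshold for the elliptical model

**Theorem 2.** *Let $d\ge2$, let $\mathbf C$ be the closed half-spaces, and let $\Theta$ be the elliptical model. Let $m_n$ be as in section 3.*

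*(a) There is a pilot search with candidates in $\Theta$ such that, for every $\theta_0\in\Theta$,*
$$\limsup_n\Delta_n/\varepsilon_n\le1/4\quad\text{a.s.}$$

*(b) For every pilot search, whether or not its candidates lie in $\Theta$, there is a scale mixture $\theta_0$ of centred spherical normal laws such that*
$$\liminf_n\Delta_n/\varepsilon_n\ge1/4\quad\text{a.s.}$$

**Proof.** For (b), let $Q_l$ be normal with mean $0$ and covariance $(l!)^2I$. Let $H_l$ be the half-space where the first coordinate is at most $\sqrt l\,l!$. With $\Phi$ the standard normal distribution function, we have for $l'>l$
$$Q_l(H_l)-Q_{l'}(H_l)\ge\Phi(\sqrt l)-\Phi\big(\sqrt l/(l+1)\big),$$
and the right side tends to $1/2$. This is a ladder of rank $1$ and height $1/2$, so (3.5) applies.

For (a), write $\theta(a,A,F)$ for the law of $a+RAV$ when $R$ has distribution function $F$. With $m=m_n$, list all $\theta(a',A',F')$ such that:

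- $A'$ is nonsingular, with entries in $m^{-4}\mathbb Z\cap[-m,m]$;
- $a'=x_i+|x_i-x_j|\,z$, where $i,j\le m$, $z\in m^{-4}\mathbb Z^d$ and $|z|\le m^4$;
- $F'$ puts masses that are multiples of $1/m$ on the numbers $|A'^{-1}(x_s-a')|$, $s\le m$.

Counted with repetitions, the list has nonrandom length.

Let $\theta_0=\theta(a,A,F)$. Represent the data as $x_s=a+R_sAV_s$, with $R_s=F^{-1}(\xi_s)$ and the $\xi_s$ i.i.d. uniform on $(0,1)$. For given $m$, relabel the first $m$ observations so that $\xi_1<\dots<\xi_m$. The directions $V_s$ remain i.i.d. uniform.

*Step 1: the radial law.* Put $c_1=0$ and $c_m=1$. For $2\le s<m$, let $c_s$ be $(\xi_s+\xi_{s+1})/2$ rounded down to a multiple of $1/m$. Let $F^*$ have mass $c_s-c_{s-1}$ at $R_s$, for $2\le s\le m$.

If $R_s\le r<R_{s+1}$, then $\xi_s\le F(r)<\xi_{s+1}$. Hence
$$\sup_r|F(r)-F^*(r)|\le\max\{\xi_2,\ 1-\xi_m,\ g_m/2+1/m\},$$
where $g_m$ is the largest of the $m+1$ spacings.

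The quantities $\xi_2$, $1-\xi_m$ and $g_m$ are nonincreasing in $m$. The first two exceed $\eta\log m/m$, and the third exceeds $(1+\eta)\log m/m$, with probability at most $m^{-\eta+o(1)}$. The subsequence argument used for (3.4) gives
$$\sup|F-F^*|\le(\tfrac12+o(1))\frac{\log m}{m}\quad\text{a.s.}$$

For any half-space $H$, the function $r\mapsto P\{a+rAV\in H\}$ is monotone on $[0,\infty)$. Its values lie in $[\frac12,1]$ if $a\in H$, and in $[0,\frac12]$ otherwise. Integrating over its level sets gives

$$|\theta(a,A,F)-\theta(a,A,F^*)|\le\tfrac12\sup|F-F^*|\le(\tfrac14+o(1))\frac{\log m}{m}\quad\text{a.s.}\tag{4.1}$$

*Step 2: centre and shape.* Constants may now depend on $A$ and $d$. For large $m$, some listed $A'$ has $\|A'-A\|=O(m^{-4})$.

Since $d\ge2$, we have $P\{|V_1-V_2|<m^{-2}\}=O(m^{-2})$. So almost surely $|V_1-V_2|\ge m^{-2}$ for all large $m$. Also
$$|R_1V_1-R_2V_2|^2=(R_1-R_2)^2+R_1R_2|V_1-V_2|^2\ge R_1^2|V_1-V_2|^2.$$
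It follows that $|x_1-a|\le m^3|x_1-x_2|$ for all large $m$. Some listed $a'$ therefore satisfies
$$|a'-a|\le\sqrt d\,m^{-4}|x_1-x_2|=O(m^{-4})R_2.$$
For $s\ge2$, the numbers $R_s'=|A'^{-1}(x_s-a')|$ then equal $R_s(1+O(m^{-4}))$.

Compare $a+R_sAV$ with $a'+R_s'A'V$, for $s\ge2$. If $R_s=0$, they coincide. Otherwise the affine map $y\mapsto A^{-1}(y-a)/R_s$ sends them to $V$ and $V+O(m^{-4})$. A slab of width $\delta$ has probability $O(\delta^{1/2})$ under $V$. So the two laws are at distance $O(m^{-2})$, uniformly in $s$.

Let $F'$ have mass $c_s-c_{s-1}$ at $R_s'$. Then $\theta(a',A',F')$ is on the list and is within $O(m^{-2})$ of $\theta(a,A,F^*)$. Together with (4.1), this proves (a). ∎

**Remarks 4.1.** (a) The constant in Theorem 1 is not determined by the VC dimension. Half-spaces and balls in $R^d$ both have VC dimension $d+1$, but their constants are $d/2$ and $(d+1)/2$.

(b) Theorem 1 also gives an exact answer to the public data problem of section 2, under pure privacy. Let $\mathbf C$ be an identifiable $k$-parameter class and fix $\epsilon>0$. An estimate may use $m$ public and $N$ private observations, with $N$ as large as we like, and must be $\epsilon$-differentially private in the latter. It must come within $\alpha$ of $\theta_0$ with probability at least $1/2$, for every $\theta_0$. Then the least possible $m$ is
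$$(k/2+o(1))\,\alpha^{-1}\log\alpha^{-1}\qquad(\alpha\to0).$$

For sufficiency, note that (3.3) is uniform in $\theta_0$. Select from the list of Step 3 by the exponential mechanism of McSherry and Talwar (2007), scoring candidates by their distance to the private empirical measure. The added error tends to $0$ in probability as $N\to\infty$, uniformly in $\theta_0$.

For necessity, run the estimator $\lceil e^{\epsilon N}\rceil$ times on the true public sample and a fixed dummy private sample. If its success probability given the public sample is $p$, each run succeeds with probability at least $e^{-\epsilon N}p$. So some run succeeds with probability at least $1-e^{-p}\ge p/2$. This is a pilot search that succeeds with probability at least $1/4$ for every $\theta_0$. A constant smaller than $k/2$ along some sequence $\alpha_n\to0$, thinned so that $m_n\ge n$, would then contradict Theorem 1(b).

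(c) The candidates in Theorem 1(a) are elements of $B$, as in Millar's theorem, and need not be probabilities. If they must be probabilities, then (3.4) and (3.6), with $f=\theta=\theta_0$, give the constant $k$. For an identifiable class the best constant under that restriction thus lies between $k/2$ and $k$. I have not determined it, nor the smallest $\lambda_n$ for which the constants in Theorems 1 and 2 can be attained.
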